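# What Can Be Coached? Prioritized Rules, Cumulativity, and Circuit Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine coaching [Michael, 2019] assumes that what a user wants from a machine can be written as prioritized propositional rules, evaluated under grounded semantics. This paper asks which *policies*, meaning maps from contexts to conclusions over the same $n$ atoms, can be so written, and at what cost. The rules may use auxiliary atoms that never occur in a context.

We show that exactly the cumulative policies can be written, and that $2n$ auxiliary atoms always suffice while $\Omega(n)$ are sometimes necessary. Up to an additive $O(n)$, the size of the smallest knowledge base is polynomially related to that of the smallest Boolean circuit that computes the policy and has no hazard when its conclusions are fed back to its inputs. As a consequence, a polynomial-time timetabling policy unconditionally needs $2^{n^{\Omega(1)}}$ rules, even for accuracy $2/3$ under a suitable distribution. If observed facts are tagged as observed, every policy has a knowledge base of size linear in its circuit size and $n$.

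## 1 Delimiting What Can Be Coached

In machine coaching, a human improves a machine by objecting to its explanations, and the machine stores each piece of advice as rules and priorities. Michael [2019] rests the paradigm on the working hypothesis that argumentation over such rules is an adequate language for both parties. His formal model equips the human with a private knowledge base and measures the efficiency of learning against the size of its description. Later work evaluates the paradigm with algorithmic coaches [Markos et al., 2022].

A user, however, starts with expectations about what should be concluded in each situation. Is there a knowledge base that meets them, and is there a small one?

It may seem that every efficiently computable policy has a small knowledge base, since rules simulate AND and OR gates, and defaults with exceptions simulate NOT gates. This overlooks a feature of the model. A context is an arbitrary consistent set of literals, so a literal such as *at work* may be observed on one occasion and inferred on another. No rule can ask which of the two happened. A simulated circuit therefore has its outputs wired to its inputs.

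This paper determines the effect of that wiring on which policies can be represented (Theorem 4.5), how large the representation must be (Theorems 4.6–4.8), and how many new concepts it must introduce (Theorem 4.10). The limitations belong to the language itself. They hold under every advice protocol, for every machine whose hypothesis is a knowledge base of this kind.

## 2 Policies via Argumentation

Consider a phone assistant that has been coached to hold the following rules, with $r_2$ preferred to $r_1$:

- $r_1$: by default, *audible*
- $r_2$: **if** *muted* **then** not *audible*
- $r_3$: **if** *in a meeting* **and** *audible* **then** *muted*

Here *muted* can be observed, because the user may flip a switch, and it can also be concluded. The phone rings during a meeting, which leads to this exchange:

> **User:** Why was the phone not muted?
>
> **Assistant:** Rules $r_1$ and $r_3$ gave me an argument for muting. Continuing it with $r_2$ attacks its own first step, and I had no defense.
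>
> **User:** Mute the phone in meetings, whether it is audible or not.

The assistant adds $r_4$: **if** *in a meeting* **then** *muted*, and the problem disappears.

As a Boolean formula, the first policy was $\textit{muted}\vee(\textit{meeting}\wedge\neg\textit{muted})$, and the second is $\textit{muted}\vee\textit{meeting}$. The two are equivalent. A hardware designer would say that the first has a *hazard*: its output can flicker while the input *muted* changes. The user's advice is the textbook repair.

Some wishes admit no repair. Suppose that the assistant should infer *at work* from the time of day, but should log working hours only when it is explicitly told *at work*. Telling the assistant one of its own conclusions would then change its behavior, and we shall see that this never happens.

Other wishes admit only enormous repairs. Suppose that $d$ meetings must be placed in $d$ distinct slots, or else all be called off. The user reports placements that are ruled out, and wants the assistant to rule out any others that have become impossible. A matching algorithm does this quickly. We shall see that a knowledge base needs $2^{d^{\Omega(1)}}$ rules to do it.

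## 3 Coachability as Hazard-Freeness

The requirement that adding conclusions to the premises changes nothing is known as *cumulativity* [Gabbay, 1985]. It holds for defeasible logic [Billington, 1993] and for the well-founded semantics [Dix, 1995], so its necessity here is expected. Representation theorems for cumulative inference use preference relations over sets of models [Kraus et al., 1990; Kontinen et al., 2026]. We require the representation to be a rule base, and we measure its size and vocabulary.

Hazards have a separate history. Huffman [1957] showed that they can be removed by adding enough terms, and Eichelberger [1965] analyzed them with three-valued logic, including in circuits with feedback. Ikenmeyer et al. [2019] proved that the hazard-free and monotone complexities of a monotone function coincide. Our existence proof adapts Huffman's idea, and our lower bound follows Ikenmeyer et al. in extracting a monotone circuit from a hazard-free one.

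The closest result on rule-like encodings is due to Bessiere et al. [2009]. They show that unit propagation implements a constraint propagator in polynomial size exactly when monotone circuits do, and they deduce a superpolynomial lower bound for ALLDIFFERENT. Our timetabling policy is essentially their example. Afrati et al. [1995] use monotone circuits in a similar way against Datalog. In both cases the inference mechanism is monotone to begin with. Ours is not, and it simulates arbitrary circuits on inputs that it cannot infer. For nonmonotonic formalisms, succinctness bounds in the style of Cadoli et al. [2000] rely on complexity assumptions. We are not aware of an earlier characterization of their size through hazards.

The link is made by a fixed-point description of the grounded model, in the tradition of the alternating fixpoint [Van Gelder, 1993] and approximation fixpoint theory [Denecker et al., 2000]. Rule-level descriptions of grounded reasoning appear in [Michael, 2019; Lehtonen et al., 2024]. We give the description two copies of the context: one to start the arguments being defended, and one to start their attackers. These copies become the positive and the negated inputs of a circuit.

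## 4 Towards a Theory of Coachable Policies

We recall the framework of Michael [2019]. The literal conflicting with $\lambda$ is $\bar\lambda$. A set of literals is *consistent* if no two of its members conflict, and a *context* is a consistent set of literals. A rule $\varphi\rightsquigarrow\tau$ has a literal as its head and a finite conjunction of literals as its body. We treat bodies as sets, and write $\top$ for the empty one. Two rules conflict if their heads do.

A *knowledge base* $\kappa=\langle\varrho,\succ\rangle$ is a finite set of rules with an irreflexive antisymmetric relation on conflicting rules. It is *linearly ordered* if $\succ$ is the restriction of a linear order on $\varrho$. Its size $|\kappa|$ is the number of literal occurrences in its rules. Call $r'$ a *rival* of $r$ if they conflict and $r\not\succ r'$. Of two conflicting rules, at least one is a rival of the other.

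An *argument* for $\tau$ in context $x$ is a pair of subsets of $x$ and $\varrho$, minimal under inclusion, from which $\tau$ follows by modus ponens. By minimality, its rules have distinct heads and can be listed in firing order. The last one, if there is any, has head $\tau$ and is the *crown*. Each of its rules is the crown of a sub-argument. An argument for $\bar\tau$ *attacks* another argument on a rule $r$ with head $\tau$ if $\bar\tau\in x$ or if the attacker's crown is a rival of $r$.

A set of arguments *defends* an argument if it attacks all of that argument's attackers. The *grounded model* is obtained by starting from the empty set and repeatedly taking all defended arguments. No member of it attacks a member [Dung, 1995]. We write $I(x)$ for the set of its conclusions.

Fix $n$ *public* atoms, and let $\Lambda$ be their $2n$ literals. All other atoms are *auxiliary*. A context is public if it is a subset of $\Lambda$.

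**Definition 4.1** A *policy* $C$ maps each public context $x$ to a public context $C(x)\supseteq x$. It is *cumulative* if $x\subseteq z\subseteq C(x)$ implies $C(z)=C(x)$. A knowledge base *realizes* $C$ if $I(x)\cap\Lambda=C(x)$ for every public context $x$. The least size of such a knowledge base is $K(C)$.

We first describe $I(x)$ without mentioning arguments. Let $a,b,J$ be sets of literals, not necessarily consistent. Let $L(b,J)$ be the closure of $b$ under those rules whose heads conflict with no literal of $J$. Let $\Gamma_{a,b}(J)$ consist of $a$ and every literal $\tau$ such that $\bar\tau\notin b$ and some rule $r$ with head $\tau$ satisfies both of the following:

- The body of $r$ is contained in $J$.
- No rival of $r$ has its body contained in $L(b,J\cup\{\tau\})$.

The set $L(b,J)$ grows with $b$ and shrinks with $J$. Hence $\Gamma_{a,b}(J)$ grows with $a$ and $J$, and shrinks with $b$. The least fixed point $M(a,b)$ of $\Gamma_{a,b}$ therefore grows with $a$ and shrinks with $b$.

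**Lemma 4.1** *For every context $x$, the set $I(x)$ is consistent and equals $M(x,x)$. Moreover, $I(x)\subseteq L(x,U)$ for every consistent $U\supseteq I(x)$.*

*Proof:* Let $G$ be the grounded model, $I=I(x)$, and $S$ the set of rules occurring in $G$. Arguments without rules are unattacked, so $x\subseteq I$. Since $G$ defends the sub-arguments of its members, all heads of rules in $S$ lie in $I$. These rules derive $I$ from $x$, which gives the last claim. We next show:

$(*)$ *If an argument $\beta$ contains a rule $r'$ whose head conflicts with some $\tau\in I$, then $G$ attacks $\beta$.*

Take an argument $\alpha\in G$ for $\tau$. If $\tau\in x$, or if the crown of $\alpha$ is a rival of $r'$, then $\alpha$ attacks $\beta$. Otherwise $r'$ is a rival of that crown, so the sub-argument of $\beta$ with crown $r'$ attacks $\alpha$. Then $G$ attacks this sub-argument, and hence $\beta$.

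If $I$ contained two conflicting literals, one would lie outside $x$, and by $(*)$ its argument in $G$ would be attacked by $G$. So $I$ is consistent.

To prove $M(x,x)\subseteq I$, we show $\Gamma_{x,x}(I)\subseteq I$. Let a rule $r$ witness $\tau\in\Gamma_{x,x}(I)$, and let $\alpha$ be an argument for $\tau$ with rules from $S\cup\{r\}$. Suppose that $\beta$ attacks $\alpha$.

- If the attack is on a rule of $S$, then $\beta$ attacks a member of $G$, so $G$ attacks $\beta$.
- If the attack is on $r$, then, as $\bar\tau\notin x$, the crown $r'$ of $\beta$ is a rival of $r$. The other rules of $\beta$ derive the body of $r'$, and none has head $\bar\tau$. That body is not contained in $L(x,I\cup\{\tau\})$, so one of these rules has a head conflicting with $I$. By $(*)$, $G$ attacks $\beta$.

Thus $\alpha\in G$ and $\tau\in I$.

Conversely, put $F=M(x,x)$. It suffices to show that if a set $E$ of arguments has its conclusions in $F$ and defends $\alpha$, then the conclusion of $\alpha$ is in $F$. We have $x\subseteq F$, and we proceed along the firing order of $\alpha$.

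Let $r$ be the next rule, with head $\tau$ and body contained in $F$. Then $\bar\tau\notin x$, since otherwise $\alpha$ would have an attacker without rules, which $E$ cannot attack. If no rival of $r$ has its body in $L(x,F\cup\{\tau\})$, then $\tau\in\Gamma_{x,x}(F)=F$. Otherwise some rival $r'$ is the crown of an argument $\beta$ whose other heads do not conflict with $F$. This $\beta$ attacks $\alpha$, so $E$ attacks $\beta$. It can do so only on $r'$, and again $\tau\in F$. □

The next lemma is the source of all our lower bounds. Conclusions can be added to either copy of the context, independently, without changing the result.

**Lemma 4.2** *Let $U$ be consistent, with $I(x)\subseteq U\subseteq L(x,U)$. Then $M(a,b)=I(x)$ whenever $x\subseteq a\subseteq I(x)$ and $x\subseteq b\subseteq U$. The choice $U=I(x)$ always qualifies. In particular, $I(z)=I(x)$ whenever $x\subseteq z\subseteq I(x)$.*

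*Proof:* Write $I=I(x)$ and $F=M(x,U)$. By monotonicity, $F\subseteq M(a,b)\subseteq M(I,x)$. Since $\Gamma_{I,x}(I)=I\cup\Gamma_{x,x}(I)=I$, we have $M(I,x)\subseteq I$. It remains to prove $I\subseteq F$, for which $\Gamma_{x,x}(F)\subseteq F$ suffices.

We have $x\subseteq F$. Let a rule $r$ witness $\tau\in\Gamma_{x,x}(F)$. As $F\subseteq I$, we get $\tau\in\Gamma_{x,x}(I)=I$. Hence $\bar\tau\notin U$ and $F\cup\{\tau\}\subseteq U$. It follows that
$$U\subseteq L(x,U)\subseteq L(x,F\cup\{\tau\}),$$
and so $L(U,F\cup\{\tau\})=L(x,F\cup\{\tau\})$. The same rule $r$ therefore witnesses $\tau\in\Gamma_{x,U}(F)=F$.

The last two claims follow using Lemma 4.1. □

We now turn to circuits. A *circuit* $N$ has two inputs for each $\lambda\in\Lambda$, called "$\lambda$ present" and "$\lambda$ absent". Its gates are constants and binary ANDs and ORs. Inputs and gates are its *nodes*, and one node is designated as the output for each $\tau\in\Lambda$. Circuits with NOT gates can be brought to this form by De Morgan's laws, at most doubling their size.

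For $a,b\subseteq\Lambda$, to evaluate $N$ *under* $(a,b)$ is to set "$\lambda$ present" to 1 exactly when $\lambda\in a$, and "$\lambda$ absent" to 1 exactly when $\lambda\notin b$. Let $N(a,b)$ be the set of literals whose outputs are then 1. It grows with $a$ and shrinks with $b$. The circuit *computes* $C$ if $N(x,x)=C(x)$ for all public contexts $x$.

**Definition 4.2** A circuit $N$ is *steady* for $C$ if, for every public context $x$,
$$N(x,C(x))=N(C(x),x)=C(x).$$
The least number of gates in such a circuit is $H(C)$.

A steady circuit computes $C$, because $N(x,x)$ lies between the first two sets. Steadiness is exactly the absence of hazards on the transitions from $x$ to $C(x)$. To see this, declare the presence of each literal in $C(x)\setminus x$ unknown, and evaluate $N$ in Kleene's three-valued logic. By induction on the gates, a node is 1 iff it is 1 under $(x,C(x))$, and is 0 iff it is 0 under $(C(x),x)$.

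The next two lemmas translate between knowledge bases and circuits.

**Lemma 4.3** *For every knowledge base $\kappa$ with $m$ rules, there is a circuit $N$ with $O(m^3|\kappa|)$ gates such that $N(a,b)=M(a,b)\cap\Lambda$ for all $a,b\subseteq\Lambda$.*

*Proof:* Square brackets denote truth values. For public $\lambda$, the values $[\lambda\in a]$ and $[\lambda\notin b]$ are inputs. For auxiliary $\lambda$ they are constants.

Suppose that nodes for the values $[\lambda\in J]$ are available, and fix a head $\tau$. Let $u^i_\lambda$ state that $\lambda$ is still underived after $i$ rounds of computing $L(b,J\cup\{\tau\})$. Then $u^0_\lambda=[\lambda\notin b]$, and
$$u^{i+1}_\lambda=[\lambda\notin b]\wedge\Big([\bar\lambda\in J\cup\{\tau\}]\vee\bigwedge_{r:\ \mathrm{head}(r)=\lambda}\ \bigvee_{\mu\in \mathrm{body}(r)}u^i_\mu\Big).$$
Only heads of rules need updating, so a round costs $O(|\kappa|)$ gates, and $m$ rounds suffice. The value $[\tau\in\Gamma_{a,b}(J)]$ is
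$$[\tau\in a]\vee\Big([\bar\tau\notin b]\wedge\bigvee_{r:\ \mathrm{head}(r)=\tau}\Big(\bigwedge_{\mu\in\mathrm{body}(r)}[\mu\in J]\ \wedge\bigwedge_{r'\text{ rival of }r}\ \bigvee_{\mu\in\mathrm{body}(r')}u^m_\mu\Big)\Big).$$
Over all heads $\tau$, one application of $\Gamma_{a,b}$ costs $O(m^2|\kappa|)$ gates. Starting from $J=a$, the least fixed point is reached within $m$ applications, since each application that changes $J$ adds a head. □

For the converse it is convenient to let the output for $\tau$ be a disjunction of a set $T_\tau$ of *terms*, each a conjunction of nodes. These final disjunctions and conjunctions are not counted as gates in the lemma below. An ordinary output is a single term with a single node.

**Lemma 4.4** *Let $N$ be steady for $C$, with $g$ gates and with outputs given by terms. Then $C$ is realized by a linearly ordered knowledge base with at most $2n+g$ auxiliary atoms. If the outputs are ordinary, its size is $O(g+n)$ and its bodies have at most two literals.*

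*Proof:* Represent "$\lambda$ present" by $\lambda$ itself, "$\lambda$ absent" by a new atom $\mathit{no}_\lambda$, and each gate by a new atom. Take the following rules:

- $\top\rightsquigarrow\mathit{no}_\lambda$ and $\lambda\rightsquigarrow\neg\mathit{no}_\lambda$, for each $\lambda\in\Lambda$;
- $v\wedge w\rightsquigarrow\gamma$, for each gate $\gamma=v\wedge w$;
- $v\rightsquigarrow\gamma$ and $w\rightsquigarrow\gamma$, for each gate $\gamma=v\vee w$;
- $\top\rightsquigarrow\gamma$, for each constant gate $\gamma=1$;
- $t\rightsquigarrow\tau$, for each $\tau\in\Lambda$ and $t\in T_\tau$.

Use any linear order that puts the rules $\lambda\rightsquigarrow\neg\mathit{no}_\lambda$ on top. Fix a public context $x$, and write $Z=C(x)$ and $I=I(x)$. We repeatedly use $I=\Gamma_{x,x}(I)$.

For $\lambda\in x$, the rule $\lambda\rightsquigarrow\neg\mathit{no}_\lambda$ has no rival, so $\neg\mathit{no}_\lambda\in I$. Let $W$ consist of the nodes that are 1 under $(Z,x)$, together with $\neg\mathit{no}_\lambda$ for all $\lambda\in Z$. Then $W\cap\Lambda=Z$. The set $W$ is closed under every rule except the rules $\top\rightsquigarrow\mathit{no}_\lambda$ with $\lambda\in x$. For the output rules, this is because $N(Z,x)=Z$. The excepted rules conflict with $I$, so
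$$L(x,J)\subseteq W\quad\text{for every }J\supseteq I.$$
By Lemma 4.1, $I\subseteq L(x,I)\subseteq W$, and hence $I\cap\Lambda\subseteq Z$.

For $\lambda\notin Z$, the only rival of $\top\rightsquigarrow\mathit{no}_\lambda$ has body $\lambda\notin W$, so $\mathit{no}_\lambda\in I$. Gate rules conflict with nothing. By induction, every node that is 1 under $(x,Z)$ lies in $I$.

Now let $\tau\in Z=N(x,Z)$. Some term of $T_\tau$ is contained in $I$. Since $Z$ is consistent, $\bar\tau\notin W$. Hence $\bar\tau\notin x$, and no rule with head $\bar\tau$ has its body in $W$. So $\tau\in I$. □

Our first result identifies the policies that a knowledge base can express.

**Theorem 4.5** *A policy on $n$ public atoms is realized by some knowledge base if and only if it is cumulative. In that case it is realized by a linearly ordered knowledge base with $2n$ auxiliary atoms.*

*Proof:* Necessity follows from Lemma 4.2. Conversely, let $C$ be cumulative. For each public context $z$, let $t_z$ be the conjunction of "$\lambda$ present" for $\lambda\in z$ and "$\lambda$ absent" for $\lambda\notin C(z)$. Let $N$ have no gates, and put $T_\tau=\{t_z:\tau\in C(z)\}$.

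The term $t_x$ is true under $(x,C(x))$, so $C(x)\subseteq N(x,C(x))\subseteq N(C(x),x)$. If $t_z$ is true under $(C(x),x)$, then $z\subseteq C(x)$ and $x\subseteq C(z)$. Cumulativity gives $C(z)=C(x\cup z)=C(x)$. Hence $N(C(x),x)\subseteq C(x)$. So $N$ is steady, and Lemma 4.4 applies. □

Our second and main result determines, up to a polynomial, how large the knowledge base must be.

**Theorem 4.6** *Every cumulative policy $C$ on $n$ public atoms satisfies*
$$K(C)=O(H(C)+n)\qquad\text{and}\qquad H(C)=O(K(C)^4).$$
*The first bound is attained by a linearly ordered knowledge base whose bodies have at most two literals.*

*Proof:* The first bound is Lemma 4.4. For the second, let $\kappa$ be a smallest knowledge base realizing $C$, and take $N$ from Lemma 4.3. Since $x\subseteq C(x)\subseteq I(x)$, Lemma 4.2 gives $M(x,C(x))=M(C(x),x)=I(x)$. Intersecting with $\Lambda$ shows that $N$ is steady. □

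We apply this connection to the timetabling scenario. There are $n=d^2$ public atoms $p_{ij}$, stating that meeting $i$ takes slot $j$. The *admissible timetables* are the $d!$ truth assignments that describe a bijection, and the all-false assignment. If some admissible timetable satisfies $x$, let $C_d(x)$ be the set of literals true in all that do. Otherwise let $C_d(x)=x$.

The policy $C_d$ is cumulative, since adding entailed literals removes no timetable. It is computable in polynomial time by $O(d^2)$ tests for a perfect matching.

Let $\mathrm{mon}(d)$ be the least size of a monotone circuit that decides, from a $d\times d$ adjacency matrix, whether a bipartite graph has a perfect matching. Improving on Razborov [1985], Cavalar et al. [2025, Theorem 1] prove that $\mathrm{mon}(d)\ge 2^{d^{1/3-o(1)}}$. Any stronger bound on $\mathrm{mon}(d)$ carries over to the theorem below.

**Theorem 4.7** *There is a distribution on public contexts, each satisfied by an admissible timetable, with the following property. Every knowledge base for which $I(x)\cap\Lambda=C_d(x)$ with probability at least $2/3$ has*
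$$\mathrm{mon}(d)^{\Omega(1)}\ \ge\ 2^{d^{1/3-o(1)}}$$
*rules. This holds for arbitrary priorities and any number of auxiliary atoms.*

*Proof:* Let $Z$ be the set of all literals $\neg p_{ij}$. We use only contexts $x\subseteq Z$, all of which are satisfied by the all-false timetable. Put $f(x)=[Z\subseteq C_d(x)]$. Then $f(x)=1$ iff the pairs not ruled out by $x$ contain no perfect matching. Exchanging AND with OR and 0 with 1 turns a monotone circuit for $f$ into one for perfect matching. So $f$ needs monotone size $\mathrm{mon}(d)$.

For an arbitrary knowledge base $\kappa$ with $m$ rules, put $f_\kappa(x)=[Z\subseteq I(x)]$. We claim that
$$f_\kappa(x)=[Z\subseteq M(x,Z)].$$
If $Z\subseteq I(x)$, then $M(x,Z)=I(x)$ by Lemma 4.2. In the other direction, $M(x,Z)\subseteq M(x,x)=I(x)$ because $x\subseteq Z$. This proves the claim.

A rule occurs in no argument if its body contains an auxiliary literal that is the head of no rule. After dropping such rules, $|\kappa|\le m(2n+m+1)$. Fixing $b=Z$ in Lemma 4.3 makes all "absent" inputs constant. Thus $f_\kappa$ has a monotone circuit of size $(m+d)^{O(1)}$.

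We finish with the standard minimax-and-majority argument (see, e.g., [Freund, 1995]). Let $m^*$ be the least number such that, for every distribution on subsets of $Z$, some knowledge base with at most $m^*$ rules agrees with $C_d$ with probability at least $2/3$. It exists by Theorem 4.5. By minimality, some distribution requires $m^*$ rules.

Agreement with $C_d$ on $x$ implies $f_\kappa(x)=f(x)$. By the minimax theorem, there is a distribution over the finitely many functions $f_\kappa$, for $\kappa$ with at most $m^*$ rules, that matches $f$ on each $x$ with probability at least $2/3$. By Hoeffding's inequality, the majority of $18d^2+1$ independent samples errs on a given $x$ with probability less than $2^{-d^2}$. So some choice of samples is correct on all $2^{d^2}$ contexts. Majority has monotone circuits of polynomial size, whence $\mathrm{mon}(d)\le(m^*+d)^{O(1)}$. Since $\mathrm{mon}(d)$ is superpolynomial in $d$, the bound follows. □

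The cause of this lower bound is that observations and inferences look alike. Suppose instead that a public context $x$ reaches the machine as $x^+=x\cup\{\mathit{seen}_\lambda:\lambda\in x\}$, where the atoms $\mathit{seen}_\lambda$ are new.

**Theorem 4.8** *Let $C$ be a policy, cumulative or not, computed by a circuit with $g$ gates. Some linearly ordered knowledge base of size $O(g+n)$ satisfies $I(x^+)\cap\Lambda=C(x)$ for every public context $x$. For $C_d$, this size is polynomial in $d$.*

*Proof:* Use the rules of Lemma 4.4, replacing each public literal $\lambda$ in a body by $\mathit{seen}_\lambda$. Write $I=I(x^+)$. As before, $\neg\mathit{no}_\lambda\in I$ for $\lambda\in x$.

Let $W$ consist of $C(x)$, the nodes that are 1 under $(x,x)$, and $\neg\mathit{no}_\lambda$ for $\lambda\in x$. It contains $x^+$ and is closed under all rules except $\top\rightsquigarrow\mathit{no}_\lambda$ for $\lambda\in x$. So $L(x^+,J)\subseteq W$ for all $J\supseteq I$, and $I\cap\Lambda\subseteq C(x)$.

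For $\lambda\notin x$ we have $\mathit{seen}_\lambda\notin W$, and so $\mathit{no}_\lambda\in I$. Hence all nodes that are 1 under $(x,x)$ lie in $I$. The last paragraph of the proof of Lemma 4.4, now using $C(x)=N(x,x)$, gives $C(x)\subseteq I$. □

Returning to untagged contexts, we ask whether the auxiliary atoms of Theorem 4.5 are needed. Each is a concept that the coach must introduce. The obstacle to doing without them is a restricted form of the Loop property of Kraus et al. [1990].

**Lemma 4.9** *Let $x_1,\dots,x_t$ be contexts with $x_{h+1}\subseteq I(x_h)$ for all $h$, indices taken modulo $t$. If $U=\bigcup_h I(x_h)$ is consistent, then all the sets $I(x_h)$ are equal.*

*Proof:* By Lemma 4.1, $x_{h+1}\subseteq I(x_h)\subseteq L(x_h,U)$, and so $L(x_{h+1},U)\subseteq L(x_h,U)$. Going around the cycle, these closures are all equal, and each contains $U$. Lemma 4.2 therefore applies to every $x_h$ with the same $U$, giving
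$$I(x_{h+1})=M(x_{h+1},U)\subseteq M(I(x_h),U)=I(x_h).$$
Going around the cycle again gives equality. □

**Theorem 4.10** *For every sufficiently large $n$, there is a cumulative policy on $n$ public atoms such that every knowledge base realizing it, of whatever size, has at least $n/13-\log_2 n$ auxiliary atoms.*

*Proof:* Let $q=\lfloor2^{n/13}\rfloor$. We use two standard objects.

The first is a family of sets $Z_1,\dots,Z_q$ of positive public literals such that
$$Z_i\cap Z_j\not\subseteq Z_l\quad\text{for all distinct }i,j,l.\tag{1}$$
Their complements form a superimposed code [Kautz and Singleton, 1964]. If each atom joins each set independently with probability $2/3$, then (1) fails with probability at most $q^3(23/27)^n<1$. So such sets exist. By (1), none contains another.

The second is a tournament on $\{1,\dots,q\}$ in which every acyclic set has at most $2\log_2q+1$ vertices [Erdős and Moser, 1964]. It exists because a random tournament has, in expectation, at most $q^h2^{-h(h-1)/2}$ acyclic sets of size $h$, which is below 1 for $h>2\log_2q+1$.

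Define $C(x)=Z_j$ if $Z_i\cap Z_j\subseteq x\subseteq Z_j$ for some arc $i\to j$, and $C(x)=x$ otherwise. Suppose that $x$ qualified for arcs $i\to j$ and $i'\to j'$ with $j\ne j'$. Then $Z_i\cap Z_j\subseteq Z_{j'}$, so (1) forces $j'=i$. By symmetry $j=i'$. The two arcs would be opposite, which is impossible. So $C$ is well defined. It is cumulative, because if $x$ qualifies for $i\to j$, so does every set between $x$ and $Z_j$. Also, $C(Z_j)=Z_j$ for every $j$.

Let $\kappa$ realize $C$ with $k$ auxiliary atoms. Color each vertex $j$ by a truth assignment to these atoms that satisfies the auxiliary literals of $I(Z_j)$.

Suppose that $j_1\to\dots\to j_t\to j_1$ is a cycle of one color, and put $x_h=Z_{j_{h-1}}\cap Z_{j_h}$. Since $C(x_h)=Z_{j_h}$, Lemma 4.2 gives
$$I(x_h)=I(Z_{j_h})\supseteq Z_{j_h}\supseteq x_{h+1}.$$
The union of the sets $I(x_h)$ is consistent, because its public literals are positive and its auxiliary literals agree with the color. By Lemma 4.9 the sets $Z_{j_h}$ coincide, a contradiction.

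Each color class is therefore acyclic, so $q\le2^k(2\log_2q+1)$. For large $n$ we have $\log_2 q\ge n/13-1$ and $2\log_2q+1\le n/2$, which yields the bound. □

## 5 Further Consequences and Questions

Two further consequences bear on coaching. First, the learning theorem of Michael [2019] is stated for linearly ordered knowledge bases. By Theorem 4.6, every knowledge base $\kappa$ has the same public behavior as a linearly ordered one of size $O(|\kappa|^4+n)$. That restriction thus excludes no policy when auxiliary atoms are allowed, although the translation changes the explanations.

Second, policies that conclude little at a time escape the lower bound. Ikenmeyer et al. [2019, Corollary 1.10 of the arXiv version] convert any circuit with $g$ gates and $2n$ input bits into an equivalent one with $(2n)^{O(k)}(g+1)$ gates that has no hazard when at most $k$ bits are unknown. Suppose that $C$ is cumulative, is computed with $g$ gates, and never adds more than $k\ge1$ literals to a context. Applying the conversion to each output gives a steady circuit, so $K(C)\le(2n)^{O(k)}(g+1)$.

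For other policies, Theorem 4.8 suggests a design rule: an assistant should record which facts it observed, in atoms that its rules cannot conclude.

Our results concern propositional rules under one semantics, and they leave three questions open. We have not characterized the policies realizable with no auxiliary atoms, for which cumulativity and the condition of Lemma 4.9 are necessary. We do not know the best constant between $1/13$ and $2$ for the number of auxiliary atoms per public atom, and the policy of Theorem 4.10 is not explicit. Finally, we make no claim that the exponent 4 in Theorem 4.6 is optimal.
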